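# Distillation Chains Attain the Minimax Memory–Risk Trade-off in Continual Regression with Commuting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the estimation error of continual linear regression depends on memory when the task covariances commute and their common eigenbasis is unknown. Suppose that the eigenvalues of the pooled Gram matrix are at least $\gamma_1\le\dots\le\gamma_p$. Generalized $\ell_2$-regularization reaches the oracle error $\sigma^2\sum_j1/\gamma_j$ by storing a $p\times p$ matrix. We show that, with memory for $m$ vectors, the minimax error over all algorithms is $\sigma^2\sum_j1/\min(\gamma_j,\gamma_{m+1})$. The upper and lower bounds agree to a factor $1\pm\varepsilon$ in error. They agree to a constant factor in bits when the signal-to-noise ratio $\kappa$ is polynomially large and $m\gtrsim\log\kappa$. The optimal learner stores no Fisher matrix. It averages a chain of $O(\log\kappa)$ models, each distilled from its predecessor on the current inputs, and corrects the average with random probes. For a well-conditioned or power-law pooled spectrum, it attains the oracle rate with nearly linear memory, however heterogeneous the tasks are. In comparison, optimally tuned ridge regression loses a factor $\Theta(\kappa^{1/3})$, and early stopping loses $\Theta(\log\kappa)$. Finally, we show that commutativity cannot be dropped, and we extend the chain to random designs.

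## 1 Introduction

A continual learner meets its tasks one at a time and carries limited memory from each task to the next. Its natural benchmark is the oracle trained on all the data at once. The basic statistical question is how much of the oracle's accuracy a given amount of memory can buy.

Zhao et al. (2024) studied a sequence of linear regressions with a common parameter and commuting covariances. They traced the failure of simple methods in part to *information heterogeneity*: different tasks inform different directions to very different degrees. Their remedy is a quadratic penalty weighted by the accumulated Gram matrix, and it attains the oracle rate. They also reproduced this estimator by early stopping with a matrix-valued learning rate.

Unless the common eigenbasis is known in advance, both methods keep a $p\times p$ matrix. That is as large as a sufficient statistic for the whole data set, so the memory constraint never binds. This leaves open whether heterogeneity really requires such a matrix, and what the best error is with less memory.

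We answer both questions in their model. The answer is the oracle's error formula with the eigenvalues capped:

$$F_m(\gamma):=\sum_{j=1}^p\frac{\sigma^2}{\min(\gamma_j,\gamma_{m+1})},\qquad 0\le m<p. \tag{1}$$

Our contributions are the following.

- We prove that $F_m$ is the minimax error of all learners whose memory is of order $mp\log\kappa$ bits (Theorem 4.1). The worst-case cost of limited memory is therefore set by the pooled spectrum, and the directions worth storing are the *least* informed ones.
- We attain this error with a chain of self-distilled models. The chain averages over a sliding window in every eigendirection at once, without identifying any of them. A variant adapts to an unknown spectrum (Theorem 4.2).
- We find the exact orders of suboptimality of ridge regression and early stopping with scalar hyperparameters. They differ exponentially (Theorems 3.2 and 3.3).
- We show that $k$ linearly coupled models lose a factor $\Theta(1+k^{-1}\log\kappa)$, so the length of the chain is optimal (Theorem 5.1).
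- We give guarantees for noncommuting tasks and for random designs. We also show that two noncommuting tasks can force quadratic memory (Section 6).

### 1.1 Related Work

**Continual learning algorithms.** Elastic weight consolidation (Kirkpatrick et al., 2017) stores an approximate Fisher matrix. Li and Hoiem (2017) instead distill the old model on new inputs. The method closest to ours is policy consolidation (Kaplanis et al., 2019), an empirically studied cascade of distilled networks that builds on Benna and Fusi (2016). That cascade is bidirectional and uses many time scales. Ours runs in one direction, uses one time scale, and is read out by averaging.

Approximating a delay by a chain of first-order filters is classical (de Vries and Principe, 1992), as is iterate averaging (Polyak and Juditsky, 1992). Our probes resemble the ensemble Kalman filter (Evensen, 1994), and we decode them with a Nyström approximation (see Tropp et al., 2017). The new point is that distillation runs the delay on a separate clock in each eigendirection.

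**Theoretical studies in CL.** The closest trade-off is due to Li et al. (2025). For two tasks with commuting covariances, they relate prediction risk to the rank of a quadratic regularizer. Their bounds concern that family of algorithms, whereas ours concern every learner and any number of tasks.

Levinstein et al. (2025) analyze ridge regression and early stopping under random task orders. Karpel and Soudry (2026) find the two asymptotically equivalent for isotropic random designs. Our separation shows that heterogeneity breaks this equivalence. It is a continual form of the saturation of ridge regression (see Bauer et al., 2007).

Memory lower bounds for arbitrary algorithms are known for PAC continual learning (Chen et al., 2022), worst-case streaming regression (Dagan et al., 2019), isotropic Gaussian streams (Sharan et al., 2019; OpenAI, 2026), and constrained model updates (Xu, 2027). To our knowledge, no earlier result gives the minimax error as a function of the spectrum and the memory. Our lower bound combines the standard indexing argument (Kremer et al., 1999) with the I-MMSE identity (Guo et al., 2005).

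## 2 Continual Linear Regression

**Data.** Task $t\in[T]$ consists of a fixed design $X_t\in\mathbb R^{n_t\times p}$ and responses

$$y_t=X_tw_*+\xi_t,\qquad \|w_*\|\le R,$$

with independent noises $\xi_t\sim\mathcal N(0,\sigma^2I)$. Our upper bounds use only the first two moments of the noise. Write

$$G_t=X_t^\top X_t,\qquad b_t=X_t^\top y_t,\qquad G=\sum_tG_t,$$

and let $0<\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $G$. Each $G_t$ may be singular. The tasks *commute* if the matrices $G_t$ do.

**Learners.** A *$B$-bit learner* holds a state $M_t\in\{0,1\}^B$, which is a measurable function of $(t,M_{t-1},X_t,y_t)$ and a random seed $U$. Its output is a function of $(M_{T-1},X_T,y_T,U)$. Computation within a task is unrestricted. Our lower bounds allow a free seed, while our algorithms pay to store their randomness.

**Evaluation metric.** The error is $\mathcal L(\hat w)=\mathbb E\|\hat w-w_*\|^2$. Logarithms are natural, matrix norms are spectral unless marked, and $c,C$ denote positive absolute constants.

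**Oracle estimator.** Pooled least squares has error $\sigma^2\operatorname{tr}G^{-1}=F_{p-1}(\lambda)$. At the other end of (1) is $F_0(\lambda)=\sigma^2p/\lambda_1$, which equals the oracle error when $G$ is a multiple of the identity. The signal-to-noise ratio is $\kappa:=R^2/F_0$.

## 3 Learning Algorithms

Our basic algorithm keeps $k$ models. The first is trained on the labels. Every other model is trained on the predictions of its predecessor, using only the inputs of the current task.

> **Algorithm 1: Distillation chain** (length $k$, window $\ell$, training time $\tau=k/\ell$)
>
> **Initialization:** $z_1=\dots=z_k=0$.
>
> **For each task $t\in[T]$,** run the following flows together for time $\tau$:
> $$\dot z_1=-X_t^\top(X_tz_1-y_t),\qquad \dot z_i=-X_t^\top(X_tz_i-X_tz_{i-1})\quad(2\le i\le k).$$
>
> **Output:** $\bar z=(z_1+\dots+z_k)/k$.

Let $S$ be the mean of $k$ independent standard exponential variables, and put $f(x)=\mathbb E\min(x,S)$. For large $k$, this function is close to $\min(x,1)$.

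**Lemma 3.1 (Sliding window).**

(a) For arbitrary designs, the stacked vector $z=(z_1,\dots,z_k)$ has covariance at most $\sigma^2\tau I$. Hence $\operatorname{Cov}(\bar z)\preceq(\sigma^2/\ell)I$.

(b) Let the tasks commute, and let $u$ be a common unit eigenvector with $Gu=\lambda u$. Then
$$\mathbb E\,u^\top\bar z=f(\lambda/\ell)\,u^\top w_*,\qquad \operatorname{Var}(u^\top\bar z)\le\sigma^2f(\lambda/\ell)/\ell .$$

(c) We have $(1-\tfrac12k^{-1/2})\min(x,1)\le f(x)\le1$ and $1-f(x)\le2^ke^{-kx/2}$. If $\varepsilon\le1$ and $k\varepsilon^2\ge2$, then $1-f(1+\varepsilon)\le e^{-k\varepsilon^2/4}$.

In direction $u$, the chain moves only while the current task carries information about $u$. The output therefore averages the last $\ell$ units of information in that direction, whenever they arrived. Taking $\ell=\lambda_1/(1+\varepsilon)$ gives

$$\mathcal L(\bar z)\le(1+\varepsilon)F_0+e^{-k\varepsilon^2/2}R^2 .$$

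To compare with simpler methods, define the worst-case loss factor of a family $\mathcal A$ as

$$\rho_{\mathcal A}(\kappa)=\sup_{\text{tasks}}\ \inf_{\text{hyperparameters}}\ \sup_{\|w_*\|\le R}\frac{\mathcal L(\hat w)}{F_0(\lambda)}.$$

The first supremum runs over all $p$, all $T$, and all commuting sequences with signal-to-noise ratio $\kappa\ge e$. The hyperparameters may thus be tuned to the whole sequence.

### 3.1 Continual Ridge Regression

Continual ridge regression (CRR) starts at zero and minimizes $\|X_tw-y_t\|^2+\Lambda_t\|w-\hat w_{t-1}\|^2$, with scalars $\Lambda_t>0$.

**Theorem 3.2.** $\ \kappa^{1/3}/8\le\rho_{\rm CRR}(\kappa)\le2\kappa^{1/3}$.

### 3.2 Early Stopping

Vanilla early stopping (ES) starts at zero and runs gradient flow on task $t$ for a time $\tau_t$.

**Theorem 3.3.** $\ (\log\kappa)/50\le\rho_{\rm ES}(\kappa)\le1+(\log\kappa)/2$.

Both lower bounds use $p=T=2$ and $G=I$, where $F_0$ is exactly the oracle error. Neither method attains the oracle rate, but early stopping comes exponentially closer.

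## 4 Distillation Chains Attain the Minimax Error

### 4.1 Assumptions

Fix $0<\gamma_1\le\dots\le\gamma_p$. Let $\mathcal C(\gamma)$ be the class of sequences of $T$ designs that satisfy the following two assumptions.

**Assumption 4.1 (Commutativity).** The tasks commute.

**Assumption 4.2 (Pooled information).** $\lambda_j\ge\gamma_j$ for every $j$.

The first is the assumption of Zhao et al. (2024), and the second quantifies their full-rank assumption. The eigenbasis, the order of the tasks, and the division of information among them are all arbitrary and unknown. In this section $\kappa=R^2/F_0(\gamma)$, and

$$\mathcal L^*(B):=\inf_{B\text{-bit learners}}\ \sup_{\mathcal C(\gamma)}\ \sup_{\|w_*\|\le R}\mathcal L(\hat w).$$

### 4.2 Main Results

A window longer than $\lambda_1$ lowers the variance, but it shrinks the directions that have received less than $\ell$ units of information. By Lemma 3.1, undoing the shrinkage would leave variance about $\sigma^2/\min(\lambda,\ell)$.

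We cannot tell which directions these are until the last task. However, commutativity gives $\prod_te^{-\tau G_t}=e^{-\tau G}$, and this matrix is negligible outside those directions. A few random vectors trained toward zero therefore reveal them.

> **Algorithm 2: Distillation chain with probes** (parameters $k,\ell,m,\varepsilon,N$)
>
> **Initialization:** draw a standard Gaussian matrix $\Omega\in\mathbb R^{p\times(m+1)}$ and set $Y=\Omega$.
>
> **For each task $t\in[T]$:** run Algorithm 1, and run $\dot Y=-G_tY$ for the same time $\tau$.
>
> **Decoding:** with $\nu=e^{-(1+2\varepsilon)k}$, form
> $$\hat E=Y\big(\tfrac12(\Omega^\top Y+Y^\top\Omega)+\nu I\big)^{+}Y^\top .$$
> Define $\varphi(x)=1/f(s)$, where $s$ is $-k^{-1}\log x$ clipped to $[1/N,1+\varepsilon]$, and $s=1+\varepsilon$ for $x\le0$.
>
> **Output:** the projection of $\varphi(\hat E)\bar z$ onto the ball of radius $R$.

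**Theorem 4.1 (Minimax error under bounded memory).** Let $0<\varepsilon\le1/10$, $T\ge2$, $0\le m<p$ and $\kappa\ge\varepsilon^{-C}$. Put $L=\log(\kappa pT)$.

(a) If $B\ge C\varepsilon^{-2}(m+\varepsilon^{-2}L)\,pL$, then $\mathcal L^*(B)\le(1+\varepsilon)F_m(\gamma)$. Algorithm 2 attains this bound in finite precision.

(b) If $B\le c\,\varepsilon^3mp\log\kappa$, then $\mathcal L^*(B)\ge(1-\varepsilon)F_m(\gamma)$. For $m=p-1$, this bound holds for every $B$.

Suppose that $\kappa\ge(pT)^a$ for a fixed $a>0$ and that $B\gtrsim p\log^2\kappa$. Then the theorem gives

$$(1-\varepsilon)F_{m_+}\le\mathcal L^*(B)\le(1+\varepsilon)F_{m_-},\qquad m_\pm\asymp\min\Big\{\frac{B}{p\log\kappa},\,p-1\Big\},$$

with constants depending only on $\varepsilon$ and $a$. Three examples show the range of behavior.

1. **Well-conditioned spectrum.** Here $F_0\le(\gamma_p/\gamma_1)F_{p-1}$, so $O(pL^2)$ bits give the oracle rate. For a flat spectrum they give the oracle error up to the factor $1+\varepsilon$.
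2. **Power-law decay.** If the $i$th largest $\gamma_j$ is proportional to $i^{-\alpha}$, then $F_0\le(1+\alpha)F_{p-1}$. The same memory suffices, although the condition number is $p^\alpha$.
3. **A thin lower tail.** If $\gamma_j\propto j^\alpha$ with $0<\alpha<1$, then $F_m/F_{p-1}\asymp(p/(m+1))^\alpha$. The oracle rate now needs on the order of $p^2\log\kappa$ bits.

### 4.3 An Adaptive Algorithm

The best window is close to $\lambda_{m+1}$, which is usually unknown. The probes estimate it without using any labels. We run Algorithm 2 on a geometric grid of windows with a shared $\Omega$. We then keep the largest window for which the smallest singular value of $Y$ is at most $e^{-(1+3\varepsilon)k}$.

**Theorem 4.2.** Let the tasks commute, and let the spectrum of $G$ lie in a known interval $[\gamma_-,\gamma_+]$. For $0<\varepsilon\le1/10$, put
$$N=\max\{p,\ T,\ 1/\varepsilon,\ \gamma_+/\gamma_-,\ R^2\gamma_+/\sigma^2\}.$$
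With $O\big(\varepsilon^{-3}(m+\varepsilon^{-2}\log N)\,p\log^2N\big)$ bits, this procedure satisfies
$$\mathcal L(\hat w)\le(1+C\varepsilon)\sum_{j=1}^p\frac{\sigma^2}{\min(\lambda_j,\lambda_{m+1})}.$$

The guarantee also applies after every earlier task at which the pooled spectrum lies in the interval. It does not depend on the order of the tasks, and it can only improve as tasks are added.

## 5 Connection Between Early Stopping and Distillation

A chain of length one is early stopping. It is natural to ask whether a few models, coupled in some cleverer way, could already remove its logarithmic loss.

A *stationary $k$-model method* starts at zero, makes the simultaneous updates

$$z_i\leftarrow\sum_{i'=1}^ka_{ii'}(G_t)\,z_{i'}+c_i(G_t)\,b_t,$$

and outputs a fixed linear combination of the $z_i$. The scalar functions $a_{ii'}$ and $c_i$ are arbitrary hyperparameters that do not depend on $t$. The class contains ridge regression and early stopping with fixed hyperparameters, all linear merges of $k$ such runs, and distillation in either direction. Let $\rho_k$ be its loss factor.

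**Theorem 5.1.** For all $k\ge1$ and $\kappa\ge e$,
$$c\Big(1+\frac{\log\kappa}{k}\Big)\le\rho_k(\kappa)\le3+\frac{\log\kappa}{k}.$$
Algorithm 1 attains the upper bound. The lower bound holds with $\lambda_p\le2\lambda_1$.

Within this class, the chain is optimal up to a constant at every length, and the oracle rate requires $\Omega(\log\kappa)$ models.

## 6 Extensions

**Necessity of commutativity.** Commutativity is often adopted for convenience. Under a memory constraint it changes the problem.

**Theorem 6.1.** Let $p\ge C$, $B\le10^{-5}p^2$ and $\gamma>0$. For every $B$-bit learner there are two tasks with $\gamma I\preceq G\preceq4\gamma I$, and a parameter with $\|w_*\|\le R$, such that $\mathcal L(\hat w)\ge R^2/2000$.

The oracle error on these tasks is at most $\sigma^2p/\gamma$, which can be arbitrarily small. The need for quadratic memory in general streaming regression is due to Dagan et al. (2019). We include this version because its pooled design is well conditioned, exactly as in the first example of Section 4.2.

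**Noncommuting tasks.** The chain retains a guarantee for arbitrary designs. For positive semidefinite matrices $H_1,\dots,H_T$, let $P^{(t)}_g$ be the spectral projection of $H_t$ at the eigenvalue $g$. Define the *sequential information*

$$\mu(H)=\min\big\{g_1+\dots+g_T:\ P^{(T)}_{g_T}\cdots P^{(1)}_{g_1}\ne0\big\}.$$

It equals $\lambda_{\min}(\sum_tH_t)$ for commuting matrices, and $\sum_t\lambda_{\min}(H_t)$ for eigenbases in general position.

**Theorem 6.2.** Let the designs be arbitrary, and let $0<\varepsilon\le1$ and $k\varepsilon^2\ge2$. If $\mu(H)\ge(1+\varepsilon)\ell$, then Algorithm 1 satisfies
$$\mathcal L(\bar z)\le\frac{\sigma^2p}{\ell}+\Big(e^{-k\varepsilon^2/4}+\frac{2k}{\ell}\sum_t\|G_t-H_t\|\Big)^2\|w_*\|^2 .$$

One may take $H_t=G_t$, or take $H$ to be a nearby commuting sequence.

**Random designs.** Empirical covariances rarely commute, even when the population covariances do. Consider independent inputs $x_1,\dots,x_n$ with commuting second moments $\Sigma_s=\mathbb Ex_sx_s^\top$, presented in any fixed order. Assume that $\mathbb E(v^\top x_s)^4\le K(v^\top\Sigma_sv)^2$ for all $v$. Centered Gaussian inputs have $K=3$. The labels follow the linear model with independent noise. Starting at zero, make one simultaneous update per sample:

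$$z_1\leftarrow z_1-\tau x_s(x_s^\top z_1-y_s),\qquad z_i\leftarrow z_i-\tau x_sx_s^\top(z_i-z_{i-1}),\qquad \tau=k/\ell .$$

**Theorem 6.3.** Let $0<\varepsilon<1$ and $k\varepsilon^2\ge2$. Suppose that
$$\lambda_{\min}\Big(\sum_s\Sigma_s\Big)\ge(1+\varepsilon)\ell\quad\text{and}\quad\ell\ge\frac{4Kk^2}{\varepsilon}\max_s\operatorname{tr}\Sigma_s .$$
With $V=\max_sw_*^\top\Sigma_sw_*$, we have
$$\mathcal L(\bar z)\le\frac{(\sigma^2+KV)\,p}{(1-\varepsilon)\ell}+e^{-k\varepsilon^2/2}\|w_*\|^2 .$$

If the pooled covariance is well conditioned and $KV=O(\sigma^2)$, this is again the oracle rate with $O(\log\kappa)$ models. The method does not need task boundaries.

## 7 Conclusion

For commuting tasks, limited memory caps the usable information in each direction at the $(m+1)$th smallest pooled eigenvalue, and a distillation chain with probes attains the resulting error. Heterogeneity among tasks does not by itself call for a matrix-valued penalty. Quadratic memory can instead be forced by a thin lower tail in the pooled spectrum or by noncommutativity.

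Two questions remain open. Below $p\log^2\kappa$ bits, our matching bounds cover only the linear methods of Section 5. For random designs, we have analyzed the chain but not the probes.

## References

- Bauer, F., Pereverzev, S., and Rosasco, L. (2007). On regularization algorithms in learning theory. *J. Complexity*.
- Benna, M. and Fusi, S. (2016). Computational principles of synaptic memory consolidation. *Nature Neuroscience*.
- Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.
- Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- de Vries, B. and Principe, J. (1992). The gamma model: a new neural model for temporal processing. *Neural Networks*.
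- Evensen, G. (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.*
- Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Kaplanis, C., Shanahan, M., and Clopath, C. (2019). Policy consolidation for continual reinforcement learning. *ICML*.
- Karpel, G. and Soudry, D. (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.
- Kirkpatrick, J., et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS*.
- Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*.
- Levinstein, R., et al. (2025). Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501.
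- Li, H., Wu, J., and Braverman, V. (2025). Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.
- Li, Z. and Hoiem, D. (2017). Learning without forgetting. *IEEE TPAMI*.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Tropp, J., Yurtsever, A., Udell, M., and Cevher, V. (2017). Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*.
- Xu, P. (2027). Information required to preserve past learning. arXiv:2612.50215.
- Zhao, X., Wang, H., Huang, W., and Lin, W. (2024). A statistical theory of regularization-based continual learning. *ICML*. arXiv:2406.06213.

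# Appendix

Throughout, $A$ is the $k\times k$ matrix with $(Ax)_i=x_i-x_{i-1}$, where $x_0=0$. The vector $e_1$ is the first basis vector of $\mathbb R^k$, and $v=z-\mathbf 1\otimes w_*$ is the stacked error. Since $A\mathbf 1=e_1$, the flow on task $t$ is

$$\dot z=-(A\otimes G_t)z+e_1\otimes b_t,\qquad \dot v=-(A\otimes G_t)v+e_1\otimes X_t^\top\xi_t .$$

## A Proofs for Section 3

**Proof of Lemma 3.1.** (a) We have $x^\top(A+A^\top)x=x_1^2+x_k^2+\sum_{i\ge2}(x_i-x_{i-1})^2\ge x_1^2$. Hence

$$\frac{d}{ds}\|v\|^2\le-\|X_tv_1\|^2+2\xi_t^\top X_tv_1\le\|\xi_t\|^2 .$$

Setting $\xi_t=0$ shows that $e^{-s(A\otimes G_t)}$ is a contraction for all $s\ge0$, a fact we use again below. Starting from $v=0$ shows that the linear map from $(\xi_1,\dots,\xi_T)$ to the final $v$ has norm at most $\sqrt\tau$. This gives the covariance bound.

(b) Write $G_tu=g_tu$. If $g_t=0$, then $u^\top b_t=0$ and nothing moves in direction $u$. Divide $[0,\lambda]$ into consecutive intervals $I_t$ of length $g_t$, and reparametrize task $t$ linearly by $r\in I_t$. The vector $\zeta=(u^\top z_i)_i$ then solves

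$$\frac{d\zeta}{dr}=-\tau A\zeta+\tau e_1\beta(r),\qquad \beta(r)=u^\top b_t/g_t\ \text{ on }I_t .$$

The values of $\beta$ on different intervals are independent, with mean $u^\top w_*$ and variance $\sigma^2/g_t$.

The $i$th entry of $e^{-\tau rA}e_1$ is the probability that a Poisson variable with mean $\tau r$ equals $i-1$. The $k$th arrival time of a Poisson process of rate $\tau$ has the law of $\ell S$. Therefore

$$u^\top\bar z=\int_0^\lambda h(\lambda-r)\beta(r)\,dr,\qquad h(r)=\ell^{-1}\,\mathbb P(\ell S>r).$$

Since $\int_0^\lambda h=f(\lambda/\ell)$, the mean is as stated. By Cauchy–Schwarz on each $I_t$, the variance is at most $\sigma^2\int_0^\lambda h^2\le(\sigma^2/\ell)\int_0^\lambda h$.

(c) The first claim follows from $\mathbb ES=1$, from $\min(x,S)\ge\min(x,1)\min(1,S)$, and from $\mathbb E(1-S)_+=\frac12\mathbb E|S-1|\le\frac12k^{-1/2}$. For $1/e\le\theta<k$ we have $y_+\le e^{\theta y}$ for all real $y$. Thus

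$$1-f(x)=\mathbb E(S-x)_+\le(1-\theta/k)^{-k}e^{-\theta x}.$$

Take $\theta=k/2$ for the second claim. For the third, take $\theta=k\varepsilon/(1+\varepsilon)$ and use

$$(1+\varepsilon)^ke^{-k\varepsilon}\le e^{-k\varepsilon^2/4}\qquad(0<\varepsilon\le1). \tag{2}$$

∎

**Proof of Theorem 3.2.** Rescale so that $\sigma=\lambda_1=1$. Then $F_0=p$ and $R^2=\kappa p$.

For the upper bound, take all $\Lambda_t=\Lambda$. In a direction with eigenvalues $g_t$, the bias factor is $\prod_t(1+g_t/\Lambda)^{-1}\le\Lambda$. The variance evolves by $V\mapsto(\Lambda^2V+g_t)/(\Lambda+g_t)^2$, which preserves the bound $V\le1/\Lambda$. The ratio is thus at most $\kappa\Lambda^2+1/\Lambda$. Choose $\Lambda=\kappa^{-1/3}$.

For the lower bound, take

$$G_1=\operatorname{diag}(1-b,0),\qquad G_2=\operatorname{diag}(b,1),\qquad w_*=(0,R). \tag{3}$$

The second coordinate of the estimate is still zero after task 1. Counting its bias, and the noise of task 2 in the first coordinate, gives

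$$\mathcal L\ge2\kappa\Big(\frac{\Lambda_2}{1+\Lambda_2}\Big)^2+\frac{b}{(b+\Lambda_2)^2}.$$

Let $b=\kappa^{-1/3}$. If $\Lambda_2\ge b$, the first term is at least $\kappa^{1/3}/2$. Otherwise the second is at least $\kappa^{1/3}/4$. Divide by $F_0=2$. ∎

**Proof of Theorem 3.3.** Use the same scaling. With all $\tau_t=\tau$, the bias is $-e^{-\tau G}w_*$. Lemma 3.1(a) with $k=1$ bounds the ratio by $\kappa e^{-2\tau}+\tau$. Choose $\tau=\frac12\log\kappa$.

On the tasks (3) with $b=1/\log\kappa$, we have

$$\mathcal L\ge2\kappa e^{-2\tau_2}+(1-e^{-b\tau_2})^2/b .$$

If $\tau_2\le\frac14\log\kappa$, the first term is at least $2\sqrt\kappa$. Otherwise the second is at least $(1-e^{-1/4})^2\log\kappa\ge(\log\kappa)/25$. ∎

## B Proofs for Section 4

**Proposition B.1.** Let the tasks commute, let $0<\varepsilon\le1/10$, and suppose that

$$\lambda_{m+1}\ge(1+2\varepsilon)\ell,\qquad N\ge\max\{p,\ T,\ 1/\varepsilon,\ \ell/\lambda_1,\ R^2\ell/\sigma^2\}.$$

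Take $k=\lceil C_0\varepsilon^{-2}\log N\rceil$ for a large absolute constant $C_0$. Then Algorithm 2 can be run with $O((k+m)pk)$ bits, and

$$\mathcal L(\hat w)\le(1+C\varepsilon)\sum_j\frac{\sigma^2}{\min(\lambda_j,\ell)} .$$

The bound also holds conditionally on each $\Omega$ in an event that has probability at least $1-2N^{-4}$ and does not depend on $\ell$.

**Proof.** Rescale so that $\sigma=\ell=1$. Then $\tau=k$, $R^2\le N$ and $\lambda_1\ge1/N$. Put $F=\sum_j1/\min(\lambda_j,1)$, and note that $F\ge1$.

We write $\mathrm{poly}$ for any quantity bounded by a fixed power of $Nk$, with exponent independent of $C_0$. Since $k\le2C_0N^3$, a large $C_0$ ensures that $\mathrm{poly}\cdot e^{-k\varepsilon^2/4}\le\varepsilon$ for each such quantity below.

*Step 1: the ideal correction.* Let $E=e^{-kG}$ and $\delta=1-f(1+\varepsilon)\le e^{-k\varepsilon^2/4}$. The matrix $\varphi(E)$ has eigenvalues $1/f(s_j)$, where $s_j=\min(\lambda_j,1+\varepsilon)$. Moreover,

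$$1\le f(\lambda_j)/f(s_j)\le(1-\delta)^{-1}.$$

By Lemma 3.1, the bias of $\varphi(E)\bar z$ has norm at most $2\delta R$. Its variance in direction $j$ is at most

$$\frac{f(\lambda_j)}{f(s_j)^2}\le\frac{1}{(1-\delta)(1-\frac12k^{-1/2})\min(\lambda_j,1)} .$$

Hence $\mathcal L(\varphi(E)\bar z)\le(1+C\varepsilon)F$.

*Step 2: finite precision.* Clip every stored number to $[-e^k,e^k]$ and round it to a grid of spacing $e^{-10k}$. Do this once for $\Omega$, and after every task for $z$ and $Y$. The state consists of $(k+2m+2)p$ numbers of $O(k)$ bits each.

Let the columns of $U_1$ be eigenvectors for $\lambda_1,\dots,\lambda_{m+1}$, and set $\Omega_1=U_1^\top\Omega$. Before rounding, $\Omega_1$ is a square Gaussian matrix. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others, so it has the law of $1/|\mathcal N(0,1)|$. A union bound and Markov's inequality give $\|\Omega_1^{-1}\|\le N^6$ and $\|\Omega\|\le N^3$ with probability at least $1-2N^{-4}$. On this event, the rounded matrix satisfies

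$$\|\Omega\|\le N^7,\qquad\|\Omega_1^{-1}\|\le N^7 . \tag{4}$$

Fix such a rounded $\Omega$.

By Lemma 3.1(a) and its proof, the exact chain satisfies $\mathbb E\|z\|^2\le4kR^2+k^2p$ after every task. So, except with probability $N^{-4}$, its norm is at most $e^k/2$ at the end of every task. All the flows are contractions, so rounding errors at most add up and no clipping occurs. The computed average $\tilde z$ and the computed probes therefore satisfy

$$\|\tilde z-\bar z\|\le\mathrm{poly}\cdot e^{-10k},\qquad\|Y-E\Omega\|\le\mathrm{poly}\cdot e^{-10k}. \tag{5}$$

The bound on $Y$ holds regardless of the noise.

*Step 3: recovering $E$.* Let $E_0=E\Omega(\Omega^\top E\Omega+\nu I)^{-1}\Omega^\top E$. Minimizing a quadratic shows that, for every $x$,

$$x^\top(E-E_0)x=\min_a\big\{(x-\Omega a)^\top E(x-\Omega a)+\nu\|a\|^2\big\}.$$

Choose $a=\Omega_1^{-1}U_1^\top x$. Then $x-\Omega a$ is orthogonal to the columns of $U_1$, and on that subspace $E\preceq e^{-k\lambda_{m+1}}I\preceq\nu I$. By (4),

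$$0\preceq E-E_0\preceq\mathrm{poly}\cdot\nu I.$$

The matrix inverted in $E_0$ is at least $\nu I$, and $\nu\ge e^{-2k}$. By (5), the matrix inverted in $\hat E$ is at least $\nu I/2$. The resolvent identity then gives $\|\hat E-E_0\|\le\mathrm{poly}\cdot e^{-10k}\nu^{-2}$. Thus $\|\hat E-E\|_F\le\mathrm{poly}\cdot\nu$.

*Step 4: the computed correction.* Since $0\le f'\le1$ and $f(1/N)\ge1/(2N)$, the function $\varphi$ is bounded by $2N$ and has Lipschitz constant at most $4N^2e^{(1+\varepsilon)k}$. For symmetric matrices $H,H'$ with eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$,

$$\|\varphi(H)-\varphi(H')\|_F^2=\sum_{i,j}(\varphi(a_i)-\varphi(a_j'))^2(u_i^\top u_j')^2\le\operatorname{Lip}(\varphi)^2\|H-H'\|_F^2 .$$

Consequently $\|\varphi(\hat E)-\varphi(E)\|\le\mathrm{poly}\cdot e^{-\varepsilon k}$.

The final projection cannot increase the error. Whenever (5) holds, we therefore have

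$$\|\hat w-w_*\|\le\|\varphi(E)\bar z-w_*\|+\mathrm{poly}\cdot e^{-\varepsilon k}(1+\|\bar z\|).$$

As $\mathbb E\|\bar z\|^2\le R^2+p\le2N$, Minkowski's inequality and Step 1 bound the contribution of this event by $(1+C\varepsilon)F$. The exceptional events have total probability at most $3N^{-4}$. On them the squared error is at most $4N$, so they contribute at most $\varepsilon$. ∎

**Proof of Theorem 4.1(a).** Take $N=(\kappa pT)^2$ and

$$\ell=\frac{\min(\gamma_{m+1},\,p\gamma_1/\varepsilon)}{1+2\varepsilon}.$$

Proposition B.1 applies to every sequence in $\mathcal C(\gamma)$, and

$$\sum_j\frac{\sigma^2}{\min(\lambda_j,\ell)}\le(1+2\varepsilon)\Big(F_m(\gamma)+\frac{\varepsilon\sigma^2}{\gamma_1}\Big)\le(1+2\varepsilon)(1+\varepsilon)F_m(\gamma).$$

Replace $\varepsilon$ by a small constant multiple of itself. ∎

**Proof of Theorem 4.1(b).** We may assume that the output lies in the ball of radius $R$. We use the I-MMSE identity: if $W$ has a finite second moment and $\xi$ is an independent standard Gaussian vector, then

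$$I(W;\sqrt b\,W+\xi)=\frac12\int_0^b\mathbb E\big\|W-\mathbb E[W\mid\sqrt x\,W+\xi]\big\|^2dx .$$

*The tasks.* Put

$$\ell=\gamma_{m+1},\qquad r=1+\lfloor\varepsilon m\rfloor,\qquad s=m+1-r,\qquad d=p-s.$$

Then $r\ge\varepsilon m$ and $d\ge\max(r,p-m)\ge\varepsilon p/2$. Let $Z_1,\dots,Z_r$ be independent standard Gaussian vectors in the space of the last $d$ coordinates. Let $P$ project onto the orthogonal complement of their span within that space. Set

$$G_1=\gamma_pP,\qquad G_2=\operatorname{diag}(\gamma_1,\dots,\gamma_s,\ell,\dots,\ell),\qquad G_t=0\quad(t>2),$$

and take $X_t=G_t^{1/2}$. These matrices commute. The pooled eigenvalues are $\gamma_1,\dots,\gamma_s$, then $\ell$ repeated $r$ times, and $\ell+\gamma_p$ for the rest. So the sequence lies in $\mathcal C(\gamma)$.

The $\lfloor\varepsilon m\rfloor$ terms of $F_m$ with $s<j\le m$ are the smallest of its first $m$ terms. Hence

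$$\tilde F:=\sigma^2\operatorname{tr}G_2^{-1}\ge(1-\varepsilon)F_m .$$

*The parameter.* Independently of the $Z_i$, draw $J$ uniformly from $[r]$ and $g\sim\mathcal N(0,I_s)$. For a number $x$ chosen below, put

$$w_*=\sigma\sqrt x\,G_2^{-1/2}(g,Z_J).$$

Then $X_1w_*=0$. The state $M=M_1$ therefore depends only on $(Z_1,\dots,Z_r,\xi_1,U)$, and not on $x$, $J$ or $g$. The second task reveals $\sqrt x\,(g,Z_J)$ plus standard Gaussian noise.

Let $D(x)$ be the least mean squared error for estimating $Z_J$ from $(\sqrt xZ_J+\xi,M,J,U)$. Even if the learner is told $J$, its average error is at least

$$\frac{x}{1+x}\sum_{j\le s}\frac{\sigma^2}{\gamma_j}+\frac{\sigma^2}{\ell}\,xD(x). \tag{6}$$

*Choosing the scale.* The $Z_i$ are independent, so

$$I(M;Z_J\mid J,U)=\frac1r\sum_iI(M;Z_i\mid U)\le\frac Br .$$

Let $b=\kappa^{1/4}$ and $Y_b=\sqrt bZ_J+\xi$. The chain rule and data processing give

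$$I(Z_J;Y_b\mid M,J,U)=\frac d2\log(1+b)-I(M;Y_b\mid J,U)\ge\frac d2\log(1+b)-\frac Br .$$

Applying the I-MMSE identity conditionally on $(M,J,U)$ yields

$$\int_0^b\Big(\frac{d}{1+x}-D(x)\Big)dx\le\frac{2B}{r}\le4c\,\varepsilon d\log\kappa .$$

The integrand is nonnegative. Also $\int_{1/\varepsilon}^b(1+x)^{-1}dx\ge\frac18\log\kappa$, because $\kappa\ge\varepsilon^{-C}$. So for $c\le1/64$ there is an $x\in[1/\varepsilon,b]$ with $D(x)\ge(1-\varepsilon)d/(1+x)$. For this $x$, the quantity (6) is at least $(1-\varepsilon)^2\tilde F$.

If $m=p-1$, then $P=0$ and $M$ is independent of the $Z_i$. In that case no restriction on $B$ is needed.

*Restricting to the ball.* The vector $w_*$ is Gaussian with $\mathbb E\|w_*\|^2=x\tilde F$, and $\tilde F\le F_0=R^2/\kappa$. The event $\|w_*\|>R$ contributes at most

$$\frac{4\,\mathbb E\|w_*\|^4}{R^2}\le\frac{12x^2\tilde F^2}{R^2}\le12\kappa^{-1/2}\tilde F\le\varepsilon\tilde F$$

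to the average error. The worst-case error over the ball is thus at least $(1-4\varepsilon)F_m$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

**Proof of Theorem 4.2.** Use the windows $\ell=\gamma_-(1+\varepsilon)^i/(1+4\varepsilon)$, $i\ge0$, that do not exceed $\gamma_+$. There are $O(\varepsilon^{-1}\log N)$ of them. Choose $k$ and the precision as in Proposition B.1.

On the event (4), the smallest singular value satisfies

$$N^{-7}e^{-k\lambda_{m+1}/\ell}\le s_{\min}(e^{-\tau G}\Omega)\le N^7e^{-k\lambda_{m+1}/\ell}.$$

The lower bound follows by projecting onto the columns of $U_1$. The upper bound follows from $s_{m+1}(E\Omega)\le s_{m+1}(E)\|\Omega\|$.

The bound on $Y$ in (5) holds for every window. So the test passes when $\lambda_{m+1}\ge(1+4\varepsilon)\ell$ and fails when $\lambda_{m+1}<(1+2\varepsilon)\ell$. The selected window therefore satisfies

$$\frac{\lambda_{m+1}}{(1+\varepsilon)(1+4\varepsilon)}\le\ell\le\frac{\lambda_{m+1}}{1+2\varepsilon}.$$

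It depends only on $\Omega$ and the designs, so the conditional form of Proposition B.1 applies. The remaining values of $\Omega$ contribute at most $8R^2N^{-4}\le\varepsilon\sigma^2/\gamma_+\le\varepsilon F_m(\lambda)$. ∎

## C Proof for Section 5

**Proof of Theorem 5.1.** *Upper bound.* Algorithm 1 is a stationary $k$-model method. Take $\ell=\lambda_1/x$ with $x=2+k^{-1}\log\kappa$. Lemma 3.1 bounds the total variance by $xF_0$ and the squared bias by $4^ke^{-kx}R^2\le F_0$.

*Lower bound.* Set $\sigma=1$ and $n=\lfloor(\log\kappa)/8\rfloor$. If $n<k$, use one task with $G=I$. The output is then $hb_1$ for a scalar $h$, and the ratio is $\kappa(1-h)^2+h^2\ge1/2$. This suffices, since $1+k^{-1}\log\kappa<9$.

Suppose now that $n\ge k$. Use $2n$ tasks and $p=n+1$ coordinates, indexed by $J=n,\dots,2n$. Coordinate $J$ has eigenvalue $1/n$ in each of the last $J$ tasks and eigenvalue zero before them. The pooled eigenvalues lie in $[1,2]$, with $\lambda_1=1$.

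The output in coordinate $J$ is $\sum_{j<J}h_j\beta_j$. Here the $\beta_j$ are independent unbiased observations with variance $n$, listed from last to first. The weights have the form $h_j=d^\top W^jd'$ for fixed vectors $d,d'$ and the $k\times k$ matrix $W=(a_{ii'}(1/n))$.

The ratio is at least $n\sum_{j<n}h_j^2$, and we may assume that it is at most $n$. The variance and the bias then give

$$|h_j|\le1\quad(j<n),\qquad\Big|1-\sum_{j<J}h_j\Big|\le\delta:=\sqrt{n/\kappa}\quad(n\le J\le2n).$$

Hence $|h_j|\le2\delta$ for $n\le j<2n$. Also $\delta\le9^{-n}$, because $\kappa\ge e^{8n}$.

Let $Q(x)=\det(I-xW)$, and let $\|Q\|_1$ be the sum of the absolute values of its coefficients. By Cramer's rule, the formal series $Q(x)\sum_{j\ge0}h_jx^j$ is a polynomial of degree less than $k$. Put $H(x)=\sum_{j<n}h_jx^j$. The coefficients of $QH$ are therefore:

- at most $\|Q\|_1$ in modulus, in degrees below $k$;
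- at most $2\delta\|Q\|_1$ in modulus, in degrees $n,\dots,n+k-1$;
- zero in all other degrees.

Thus $|QH|\le3^k\|Q\|_1$ on the disk $|x|\le3$.

If $\alpha_i$ are the roots of $Q$, then on the circle $|x|=\varrho$,

$$\frac{|Q(x)|}{\|Q\|_1}\ge\prod_i\frac{\big|\varrho-|\alpha_i|\big|}{1+|\alpha_i|}.$$

The constant $c_0=\sup_{a\ge0}\int_2^3\log\frac{1+a}{|\varrho-a|}\,d\varrho$ is finite and nonnegative. Averaging over $\varrho$ gives a radius $\varrho\in[2,3]$ with $|Q|\ge e^{-c_0k}\|Q\|_1$ on the whole circle. Cauchy's estimate on that circle yields

$$|h_j|\le(3e^{c_0})^k2^{-j}\qquad(j<n).$$

The weights with $Ck\le j<n$ consequently have absolute sum at most $1/4$. The weights with $j<\min(n,Ck)$ must then sum to at least $1/2$. By Cauchy–Schwarz, $\sum_{j<n}h_j^2\ge1/(4Ck)$, so the ratio is at least $n/(4Ck)$. ∎

## D Proofs for Section 6

**Proof of Theorem 6.1.** Let $r=\lfloor p/100\rfloor$, and let $Z$ be a $p\times r$ standard Gaussian matrix. Let $P$ project onto its range and $P'$ onto the first $r$ coordinates. With $J$ uniform on $[r]$, set

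$$X_1=\sqrt{2\gamma}\,(I-P),\qquad X_2=\sqrt{2\gamma}\,(I-P'),\qquad w_*=\frac{R}{2\sqrt p}Z_J .$$

For $a\ge r$, the singular values of an $a\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt p/10$. Except with exponentially small probability,

$$\|P'P\|\le\|P'Z\|/s_{\min}(Z)\le3/8 .$$

Since $\|P+P'\|\le1+\|P'P\|$, we then have $\gamma I\preceq G\preceq4\gamma I$.

As $X_1w_*=0$, the state $M_1$ does not depend on $J$. Reveal $J$, $U$ and the last $p-r$ rows of $Z$ to the learner. The second task then carries no further information. By independence of the columns, $M_1$ contains on average at most $B/r$ bits about the first $r$ entries of $Z_J$. The Gaussian rate–distortion bound gives mean squared error at least $r2^{-2B/r^2}\ge r/4$ for these entries. The average error is therefore at least $R^2r/(16p)$.

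We may assume that the output lies in the ball. The events that $\|w_*\|>R$ or that the spectral bound fails have exponentially small probability. By Cauchy–Schwarz they contribute $O(R^2e^{-cp})$. The claim follows for large $p$. ∎

**Proof of Theorem 6.2.** Lemma 3.1(a) bounds the variance. For the bias, suppose first that $G_t=H_t$, and let

$$\Theta(\zeta)=e^{-\zeta H_T}\cdots e^{-\zeta H_1}.$$

Expanding each factor in spectral projections shows that $e^{\mu\zeta}\Theta(\zeta)$ is bounded on $\operatorname{Re}\zeta\ge0$, where $\mu=\mu(H)$. It is unitary on the imaginary axis. The maximum principle for bounded analytic functions on a half-plane gives $\|\Theta(\zeta)\|\le e^{-\mu\operatorname{Re}\zeta}$.

Identify $\mathbb R^k$ with polynomials modulo $x^k$. Then $A$ is multiplication by $1-x$, and $\mathbf 1$ is $1/(1-x)$. The bias of $\bar z$ is therefore the coefficient of $x^{k-1}$ in

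$$-\frac{\Theta(\tau(1-x))\,w_*}{k(1-x)^2}.$$

Apply Cauchy's estimate on $|x|=1/(1+\varepsilon)$, and use $\mu\tau\ge(1+\varepsilon)k$ and (2). The bias has norm at most

$$\frac{(1+\varepsilon)^{k+1}e^{-k\varepsilon}}{k\varepsilon^2}\|w_*\|\le e^{-k\varepsilon^2/4}\|w_*\|.$$

For general $G_t$, the flows are contractions and $\|A\|\le2$. Duhamel's formula gives

$$\|e^{-\tau A\otimes G_t}-e^{-\tau A\otimes H_t}\|\le2\tau\|G_t-H_t\|.$$

The initial error has norm $\sqrt k\|w_*\|$, and the averaging map has norm $k^{-1/2}$. Telescoping over the tasks gives the remaining term. ∎

**Proof of Theorem 6.3.** The stacked error satisfies $v^{(s)}=(I-\tau A\otimes\Sigma_s)v^{(s-1)}+\tau\zeta_s$, with martingale differences

$$\zeta_s=-\big(A\otimes(x_sx_s^\top-\Sigma_s)\big)v^{(s-1)}+e_1\otimes x_s\xi_s .$$

Let $D$ be the maximum of $\mathbb E\,(v_i^{(s')})^\top\Sigma_sv_i^{(s')}$ over all $i,s,s'$. It is finite. Put $W=\sigma^2+KD$.

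Fix a time $n'\le n$ and a common unit eigenvector $u$, with $\Sigma_su=g_su$. The assumptions give $\tau g_s\le1$. Consider independent trials with success probabilities $\tau g_s$, and let $N_s$ count the successes at times in $(s,n']$. The matrix $I-\tau g_sA$ is the mean of a random map that shifts the coordinates by one upon a success. Hence

$$\mathbb E\,u^\top v_i^{(n')}=-\mathbb P(N_0<i)\,u^\top w_* . \tag{7}$$

For $a\in\mathbb R^k$, extended by zeros, define $q_{s,i}=\mathbb E\,a_{i+N_s}$. The centered part of $\sum_ia_iu^\top v_i^{(n')}$ is $\tau\sum_s(q_s\otimes u)^\top\zeta_s$, and

$$(q_s\otimes u)^\top\zeta_s=-u^\top(x_sx_s^\top-\Sigma_s)\sum_i(q_{s,i}-q_{s,i+1})v_i^{(s-1)}+q_{s,1}(u^\top x_s)\xi_s .$$

Let $\Delta_s=\sum_i|q_{s,i}-q_{s,i+1}|$, which is at least $|q_{s,1}|$. The fourth-moment bound, Cauchy–Schwarz and Minkowski's inequality show that this term has second moment at most $g_sW\Delta_s^2$.

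If $a=\mathbf 1$, then $\Delta_s=\mathbb P(N_s<k)$. If $a$ is a basis vector, then $\Delta_s\le2\,\mathbb P(N_s<k)$. Moreover,

$$\sum_s\tau g_s\,\mathbb P(N_s<k)\le k,$$

because the left side is the expected number of successes that are followed by fewer than $k$ further successes. It follows that

$$\operatorname{Var}(u^\top\bar z)\le W/\ell,\qquad\operatorname{Var}(u^\top v_i^{(n')})\le4\tau kW .$$

Together with (7), the second bound gives $D\le V+4\tau kW\max_s\operatorname{tr}\Sigma_s$. Thus $W\le\sigma^2+KV+\varepsilon W$, which yields the variance term.

Finally, at $n'=n$ we have $\mathbb EN_0\ge(1+\varepsilon)k$. Chernoff's bound and (2) give $\mathbb P(N_0<k)\le e^{-k\varepsilon^2/4}$, and (7) bounds the bias. ∎
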